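# If You Sample the Core Then You'll Get Banzhaf

Claude

*Autonomous unpublished manuscript*

## Abstract

The least core has become a standard alternative to averaging rules, such as the Shapley and Banzhaf values, for valuing training data. In practice it is computed by solving its linear program on a random sample of coalitions. Existing guarantees say that the resulting payoffs violate few constraints, but they do not say what the payoffs are. We identify them for large games with small players, including smooth learning games and, at most sampling rates, all submodular games. With any superlinear polynomial budget, every solution of the sampled program approaches the Banzhaf value, shifted to be efficient. This happens even when the true least core ranks the players in the opposite order. When the shift is not negligible, the $\ell_1$ error with $n$ players and $m$ samples has exact order $1/\sqrt{\log(m/n)}$, and so does the distance between two independent runs.

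## 1 Introduction

Data valuation asks how the performance of a trained model should be credited to the data behind it. Two families of answers come from cooperative game theory. One pays each player an average of its marginal contributions, and includes the Shapley value and the Banzhaf value (Wang and Jia 2023). The other seeks stability. Its main representative is the *least core*, which minimizes the largest amount by which any coalition is underpaid.

Yan and Procaccia (2021) brought the least core to machine learning together with a simple algorithm: sample some coalitions and keep only their constraints. They proved that the output also satisfies the least core constraints of most unseen coalitions. The algorithm is now benchmarked against Shapley and Banzhaf as a method of a different kind (Semmler and de Benito Delgado 2024).

Very different allocations can satisfy most of the constraints, however. An analyst who ranks or pays data vendors uses the particular allocation that the algorithm returns. In this paper, we ask which allocation that is.

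### 1.1 Our Results

We study *regular* games. In these games each marginal contribution is $O(1/n)$, and weighted sums of marginal contributions are concentrated. The class contains games with weak interactions. At all but a vanishing fraction of sampling rates, it also contains every submodular game with small players (Proposition 1).

Our main result is that, in regular games, the sampled least core converges to the efficient Banzhaf value (Theorem 1). This holds however ties are broken, and for budgets as large as $\exp(n^{\Omega(1)})$.

We then determine the rate up to constant factors, whenever the unshifted Banzhaf value is bounded away from efficiency (Theorem 2). The linear program needs $n\cdot e^{\Theta(1/\epsilon^2)}$ samples to come within $\epsilon$ of its limit, or even of a second run of itself. A simple average reaches the same limit with $O(n/\epsilon^2)$ samples.

Finally, we give all coalition sizes equal probability, as the Shapley value does. For submodular games with a smooth, strongly concave learning curve, the output is again a weighted Banzhaf value. Its weight is selected by the mean value theorem (Theorem 3).

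### 1.2 Related Work

Our starting point is the work of Yan and Procaccia (2021), which builds on that of Balkanski, Syed, and Vassilvitskii (2017). Gemp et al. (2024) give iterative alternatives. The guarantees in these papers concern deficits and do not locate the payoff vector. Nagarajan, Yamauchi, and Kera (2026) separate the exact least core from averaging rules. Kera, Yamauchi, and Nagarajan (2026) observe experimentally, in small games, that sampling can reduce its advantage. To our knowledge, the limit of the sampled payoffs has not been identified before.

The efficient Banzhaf value is known to minimize the *variance* of the deficits (Hammer and Holzman 1992; Ruiz, Valenciano, and Zarzuelo 1996). We show that minimizing their sampled *maximum* leads to the same point.

In statistics, the sampled program is called an extreme regression quantile (Portnoy and Jurečková 1999; Chernozhukov 2005). For linear models of fixed dimension it fluctuates on the extreme-value scale of the noise, which is $1/\sqrt{\log m}$ in the Gaussian case. This anticipates the form of our rate. Here, though, the dimension grows, there is no linear model, and the response is a deterministic function of the coalition.

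On the technical side, Lemma 3 adapts the weighted restricted isometry argument of Rauhut and Ward (2016), and Lemma 4 uses the small-ball method of Mendelson (2015).

## 2 Preliminaries

A game on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$. For $x\in\mathbb R^n$ write $x(S)=\sum_{i\in S}x_i$. The *deficit* of $S$ is $v(S)-x(S)$. Given independent random coalitions $S_1,\dots,S_m$, the *sampled least core* is the set of allocations $\hat x$ that are optimal in

$$\min\ e\quad\text{s.t.}\quad x(N)=v(N),\qquad x(S_j)+e\ge v(S_j)\quad(j=1,\dots,m).\tag{1}$$

Imposing the constraints of all coalitions gives the least core.

Let $\mathcal D_p$ include each player independently with probability $p\in(0,1)$, so that $\mathcal D_{1/2}$ is uniform. Write $\partial_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\})$, and let $\nabla v(S)$ be the vector of these marginal contributions. Define

$$\beta=\beta(p)=\mathbb E_{\mathcal D_p}[\nabla v(S)],\qquad \kappa=v(N)-\sum_i\beta_i,\qquad b=\beta+\frac{\kappa}{n}\mathbf 1 .$$

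The vector $\beta$ is the Banzhaf value for $p=1/2$, and the weighted Banzhaf value in general (Li and Yu 2023). We call $\kappa$ the *efficiency gap* and $b$ the *efficient Banzhaf value*. The *learning curve* $F(p)=\mathbb E_{\mathcal D_p}[v(S)]$ satisfies $F'(p)=\sum_i\beta_i(p)$.

Fix $L\ge1$ and $a\in(0,1/4]$. A game has *small players* if $|v(N)|\le L$ and $|\partial_iv(S)|\le L/n$ for all $i$ and $S$. It is *regular* at $p$ if, in addition, every fixed unit vector $w$ satisfies

$$\Pr_{S\sim\mathcal D_p}\left[|\langle w,\nabla v(S)-\beta\rangle|>n^{-1/2-a}\right]\le e^{-n^a}.\tag{2}$$

Small players already give the bound $2Ln^{-1/2}$ for every $S$, so (2) asks only for some cancellation. Individual marginal contributions need not be concentrated.

Throughout, $c$, $C$ and their subscripted variants are positive constants that depend only on $p,L,a$. They are uniform for $p$ bounded away from $0$ and $1$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the games and budgets in question.

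## 3 Theoretical Results

We first show that regularity covers natural models of data valuation. Recall that $v$ is *submodular* if each $\partial_iv(S)$ is nonincreasing in $S$.

**Proposition 1.** *For sufficiently large $n$, a game with small players is regular at $p$, with $a=1/25$, if either*

1. *$\sum_i|\partial_j\partial_iv(S)|\le L/n$ for all $j$ and $S$, or*
2. *$v$ is submodular and $F'(p-n^{-1/5})-F'(p+n^{-1/5})\le n^{-1/10}$.*

The proof is in Appendix D. The second condition only excludes a kink in the learning curve at $p$. Its left side is nonnegative and integrates over $p$ to at most $4Ln^{-1/5}$, so it fails on a set of measure at most $4Ln^{-1/10}$.

The first condition covers the smooth utilities $v(S)=\Phi(\sum_{i\in S}z_i/|S|)$ considered by Tamine et al. (2026). Here the $z_i$ are bounded vectors and $\Phi$ has a bounded Lipschitz gradient. To see this, replace $|S|$ by $n\chi(|S|/n)$, where $\chi$ is smooth, positive, and equal to the identity on $[p/2,1]$. First and second differences become $O(1/n)$ and $O(1/n^2)$. For the budgets below, the change w.h.p. affects no sampled coalition, and it moves $b$ by an exponentially small amount.

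### 3.1 Identifying the Limit

In the next two theorems, $C_0$ is a sufficiently large constant and

$$C_0n\le m\le\exp(n^{a/4}),\qquad H=\log(m/n).$$

**Theorem 1.** *Let $v$ be regular at $p$, and sample $m$ coalitions from $\mathcal D_p$. W.h.p. the sampled least core is nonempty, and each of its members satisfies*

$$\|\hat x-b\|_1\le C\,\frac{\log H}{\sqrt H}.$$

In particular, $\|\hat x-b\|_1\to0$ in probability whenever $m/n\to\infty$ in this range.

The proof appears in Appendix A. The idea is that the sampled coalitions most underpaid by $b$ still look unbiased in every direction along which money can be transferred. Any sizable transfer therefore hurts some of them. At the same time, there are too many of them for a transfer to help them all by much.

### 3.2 Determining the Rate

The bound in Theorem 1 decays very slowly. Our next result, proved in Appendix B, shows that the algorithm really is this slow.

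**Theorem 2.** *In the setting of Theorem 1, suppose that $|\kappa|\ge1/L$, and fix any $x^0\in\mathbb R^n$. W.h.p. every member of the sampled least core satisfies*

$$\|\hat x-b\|_1\le\frac{C}{\sqrt{\log(m/n)}}\qquad\text{and}\qquad\|\hat x-x^0\|_1\ge\frac{c}{\sqrt{\log(m/n)}}.$$

Taking $x^0=b$ gives the exact order of the error. Taking $x^0$ to be the output of an independent run shows that two runs differ by the same order. The lower bound holds for *every* game that meets the hypotheses. Since $\kappa=v(N)-F'(p)$, the condition on $\kappa$ holds in the familiar situation where accuracy is high and the learning curve has flattened.

The same samples can be put to much better use. For independent $S,S'\sim\mathcal D_p$, the quantity

$$\frac{(v(S)-v(S'))(\mathbb 1_{i\in S}-\mathbb 1_{i\in S'})}{2p(1-p)}$$

has mean $\beta_i$. Its second moment is $O(1/n)$, because $\operatorname{Var}v(S)=O(1/n)$ by the Efron–Stein inequality. Averaging over $m/2$ pairs, in the spirit of Wang and Jia (2023), and then shifting estimates $b$ with expected $\ell_1$ error $O(\sqrt{n/m})$. With $m=n^3$, for example, the average has error $O(1/n)$ and the linear program has error $\Theta(1/\sqrt{\log n})$.

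### 3.3 Sampling All Coalition Sizes

One might blame these results on $\mathcal D_p$, whose coalitions all have about the same size. Consider instead the *size-uniform* distribution, which draws a uniform size and then a uniform coalition of that size. Equivalently, it draws a uniform rate $p\in[0,1]$ and then $S\sim\mathcal D_p$.

**Theorem 3.** *Let $v$ be submodular with small players and $v(\emptyset)=0$, and suppose that $1/L\le-F''\le L$ on $[0,1]$. Let $p^\star$ be the unique solution of $F'(p^\star)=v(N)$. Sample $m$ size-uniform coalitions, where $n^4\le m\le\exp(n^{1/100})$. W.h.p. the sampled least core is nonempty, and each of its members satisfies*

$$\|\hat x-\beta(p^\star)\|_1\le C\,\frac{\log\log m}{\sqrt{\log m}},$$

*where $C$ depends only on $L$.*

The proof is in Appendix C. For comparison, the Shapley value equals $\int_0^1\beta(p)\,dp$ (Owen 1972). It achieves efficiency by averaging the weighted Banzhaf values. The sampled least core instead selects the one weighted Banzhaf value that is already efficient.

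## 4 Interlude: The Sampled Least Core Versus the Least Core

The limit need not resemble the true least core. Divide $n=9k$ players into $3k$ pairs and $k$ triples, where the members of a group hold identical data. In units of $1/(6k)$, a coalition earns $1$ for each pair it meets and $3$ for each triple it meets, so that $v(N)=1$.

This game is monotone and submodular, and satisfies condition 1 of Proposition 1 with $L=9$. It has $\kappa=1/8$ at $p=1/2$, and $F''(p)=-1-3(1-p)$. All three theorems therefore apply. In the same units, $\beta_i(p)$ is $1-p$ in a pair and $3(1-p)^2$ in a triple, which gives the following payoffs.

| Allocation | Pair member | Triple member |
|---|---|---|
| Least core | $1$ | $0$ |
| Limit under uniform sampling | $7/12$ | $5/6$ |
| Limit under size-uniform sampling | $\approx0.549$ | $\approx0.903$ |
| Shapley value | $1/2$ | $1$ |

To verify the first row, build a random coalition independently across groups. From a pair, take each singleton with probability $2/5$, and otherwise nobody. From a triple, take each singleton with probability $3/10$, and otherwise everybody.

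Every player is included with probability $2/5$, so all efficient allocations have the same expected deficit. Under the first row, every coalition in the support has maximum deficit, so that allocation is optimal. Any optimal allocation must likewise give equal deficits throughout the support. This forces the payoffs $1$ and $0$.

The least core is thus a single point. Sampling asymptotically reverses its ranking of the two types, and the limit under uniform sampling lies at $\ell_1$ distance $5/6$ from it.

## 5 Conclusion

In large regular games, the Monte Carlo least core is a slowly converging estimator of a Banzhaf value. This is consistent with its known guarantee of satisfying most constraints. It does mean that, in this regime, good rankings from the algorithm are not by themselves evidence in favor of the least core as a solution concept.

Our results are asymptotic. They make no numerical prediction for a given dataset, and they do not cover games with a few dominant players. We leave open the leading constant in Theorem 2, and the behavior of the output as the budget grows from $\exp(n^{a/4})$ to $2^n$.

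## A Proof of Theorem 1

We take $n$ large and use standard concentration, symmetrization and contraction inequalities (Boucheron, Lugosi, and Massart 2013). We also use the logarithmic Sobolev inequality for $\mathcal D_p$ from the same source:

$$\operatorname{Ent}(f^2):=\mathbb E\left[f^2\log\frac{f^2}{\mathbb Ef^2}\right]\le C\sum_i\mathbb E(\partial_if)^2.$$

Let $Z(S)=v(S)-b(S)$. Besides efficiency, we need only two properties of $b$. First, $|\partial_iZ|\le4L/n$. Second, for each fixed $w$ with $\|w\|_2\le1$,

$$\left|\left\langle w,\nabla Z+\tfrac\kappa n\mathbf 1\right\rangle\right|\le2n^{-1/2-a}\quad\text{except with probability }e^{-n^a}.\tag{3}$$

Let $X$ be the projection of the indicator vector of $S$ onto $\mathbf 1^\perp$. Write $Z_j,X_j$ for the values of $Z,X$ at $S_j$. Substituting $x=b+y$ turns (1) into

$$\hat e=\min_{y\perp\mathbf 1}\ \max_j\,(Z_j-\langle y,X_j\rangle).$$

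Set $r=(nH)^{-1/2}$ and $\theta=n^{1/2+a/2}$. For the analysis only, give each sample a *label* $Y=Z+\xi/\theta$, where $\xi$ is an independent standard logistic variable. The density $\varphi$ of $\xi/\theta$ is even and satisfies $\varphi\le\theta$, $|\varphi'|\le\theta\varphi$ and $|\varphi''|\le\theta^2\varphi$. Since $\theta r\ge n^{3a/8}$, we have $\Pr[|Y-Z|>r]\le m^{-3}$.

Let $\rho(t)=\mathbb E\varphi(t-Z)$ be the density of $Y$, and call $t$ *typical* if $\rho(t)\ge m^{-2}$. The range of $Z$ lies in an interval of length $4L$. Hence w.h.p. all $m$ labels are typical and satisfy $|Y_j-Z_j|\le r$.

The key lemma says that a label reveals almost nothing about $X$ in any fixed direction.

**Lemma 1.** *Condition on $Y=t$, where $t$ is typical. Every unit vector $u$ satisfies $\mathbb E\exp(\langle u,X\rangle^2/2)\le5$. If also $u\perp\mathbf 1$, then $\Pr[\langle u,X\rangle\le-c]\ge c$.*

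*Proof.* By projecting, it suffices to consider unit vectors $u\perp\mathbf 1$. For these, $\langle u,X\rangle=u(S)$, which has mean zero under $\mathcal D_p$.

Let $\Lambda=n^{a/4}$. For $|s|\le\Lambda$, let $\mathbb E_s$ refer to $\mathcal D_p$ reweighted in proportion to $e^{su(S)}$. This is a product distribution, and its marginals $p_i(s)$ have derivatives $w_i=u_ip_i(1-p_i)$. We have $\|w\|_2\le1$ and

$$\Big|\sum_iw_i\Big|=\Big|\sum_iu_i\big(p_i(1-p_i)-p(1-p)\big)\Big|\le|s|\sum_iu_i^2\le\Lambda.$$

Put $g(S)=\varphi(t-Z(S))$ and $\psi(s)=\mathbb E_sg$, so that $\psi'(s)=\mathbb E_s\langle w,\nabla g\rangle$. As $\theta/n\to0$, Taylor's theorem gives

$$\partial_ig=-\varphi'(t-Z)\,\partial_iZ+O(\theta^2g/n^2).$$

Outside the exceptional event of (3), it follows that

$$|\langle w,\nabla g\rangle|\le Cg\left(\theta n^{-1/2-a}+\theta\Lambda/n+\theta^2n^{-3/2}\right)\le Cn^{-a/2}g.$$

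On that event the left side is at most $n^2$. By Jensen's inequality and Hoeffding's lemma, the reweighting density has second moment at most $e^{s^2/2}$. By Cauchy–Schwarz, the event therefore has reweighted probability at most $e^{-n^a/4}$. Thus

$$|\psi'|\le Cn^{-a/2}\psi+n^2e^{-n^a/4}.$$

Since $\psi(0)=\rho(t)\ge m^{-2}$, Grönwall's inequality gives $\psi(s)=(1+o(1))\psi(0)$ uniformly. By Bayes' rule, this means

$$\mathbb E[e^{su(S)}\mid Y=t]=(1+o(1))\,\mathbb E_{\mathcal D_p}e^{su(S)}\le2e^{s^2/8}\qquad(|s|\le\Lambda).\tag{4}$$

Taking $s=\pm4z$ yields $\Pr[|u(S)|>z\mid Y=t]\le4e^{-z^2}$ for $z\le\Lambda/4$. For larger $z$ the same bound follows from Hoeffding's inequality, because the conditional law has density at most $\theta m^2\le m^3\le e^{z^2}$ with respect to $\mathcal D_p$. Integrating this tail bound proves the first claim.

For the second claim, the log-moment generating function of a centered Bernoulli($p$) variable has second derivative at least $p(1-p)/e$ on $[-1,1]$. Hence $\mathbb E_{\mathcal D_p}e^{-u(S)}\ge\exp(p(1-p)/(2e))$. By (4), the conditional mean of $e^{-u(S)}$ is at least $1+c$, and its conditional second moment is bounded. The Paley–Zygmund inequality completes the proof. □

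We next control the spacing of the labels. Let $G(t)=\Pr[Y>t]$, let $Q=G^{-1}$, and put $\tau=Q(n/m)$.

**Lemma 2.** *If $m^{-2}\le q\le q'\le\sqrt{n/m}$, then $Q(q)-Q(q')\le Cr(1+\log(q'/q))$.*

*Proof.* Let $\alpha=\Pr[Z>t]$, suppose $\alpha>0$, and let $f=\min\{(Z-t)_+,R\}$. The difference $\partial_if(S)$ vanishes unless $Z>t$ at $S$ or at $S\triangle\{i\}$, an event of probability at most $C\alpha$. Jensen's inequality and the logarithmic Sobolev inequality give

$$R^2\Pr[Z>t+R]\log(1/\alpha)\le\operatorname{Ent}(f^2)\le C\alpha/n.\tag{5}$$

If $\alpha\le2\sqrt{n/m}$, then $\log(1/\alpha)\ge H/4$. In that case, increasing $t$ by $R=Cr$ at least halves the tail of $Z$.

Since $\xi$ is symmetric, $\Pr[Z>Q(q')]\le2q'$. After $l=\lceil\log_2(4q'/q)\rceil$ halvings we obtain $G(Q(q')+lR+r)\le q/2+m^{-3}\le q$. □

Reindex the samples so that $Y_1\ge\dots\ge Y_m$. The numbers $G(Y_j)$ are uniform order statistics. By Chernoff and union bounds, w.h.p.

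$$G(Y_1)\ge m^{-2},\qquad \frac{j}{2m}\le G(Y_j)\le\frac{2j}{m}\quad\text{for all }j\ge\sqrt n.\tag{6}$$

For $n/H\le k\le n$, Lemma 2 then gives

$$\sum_j\big(Y_j-Q(k/m)\big)_+^2\le Cr^2\Big(\sqrt n\log^2m+\sum_{j\le2k}\big(1+\log\tfrac{2k}{j}\big)^2\Big)\le Ckr^2.\tag{7}$$

From now on we condition on typical labels that satisfy (6). The vectors $X_j$ remain independent, and each obeys Lemma 1. Define the weights $\omega_j=\sqrt{1+(\log(j/n))_+}$.

**Lemma 3.** *W.h.p. every $\lambda\in\mathbb R^m$ with $\sum_j\lambda_jX_j=0$ satisfies $\|\lambda\|_2\le Cn^{-1/2}\sum_j\omega_j|\lambda_j|$.*

*Proof.* Let $\sigma^2=p(1-p)$. Since $\|X_j\|_2^2=|S_j|(1-|S_j|/n)$, an unconditional Chernoff bound shows that w.h.p. $\sigma^2n/2\le\|X_j\|_2^2\le n/4$ for all $j$. We intersect the events below with this one.

Call $T\subseteq\{1,\dots,m\}$ *light* if $\sum_{j\in T}\omega_j^2\le\epsilon n$, where $\epsilon$ is a small constant. With $J=\log(1/\epsilon)\ge2$, the number of light sets is at most

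$$e^{J\epsilon n}\prod_j\big(1+e^{-J\omega_j^2}\big)\le e^{(J+2)\epsilon n}.$$

Fix a unit vector $\lambda$ supported on a light set $T$, and let $M_j=\sum_{i\le j}\lambda_iX_i$. For $j\in T$ put $\zeta_j=\langle X_j,M_{j-1}/\|M_{j-1}\|_2\rangle$, with $\zeta_j=0$ if $M_{j-1}=0$. Applying Lemma 1 successively gives $\mathbb Ee^{\|\zeta\|_2^2/2}\le5^{\epsilon n}$. So $\|\zeta\|_2\le\sigma^2\sqrt n/8$, except with probability $5^{\epsilon n}e^{-\sigma^4n/128}$.

Expanding the square, and writing $M^\star=\max_j\|M_j\|_2$, we have

$$\Big|\|M_j\|_2^2-\sum_{i\le j}\lambda_i^2\|X_i\|_2^2\Big|\le2M^\star\|\zeta\|_2 .$$

This gives first $M^\star\le\sqrt n$, and then $\|M_m\|_2\ge\sigma\sqrt n/2$.

For small $\epsilon$, a union bound covers all light sets and a $(\sigma/8)$-net, of size at most $(24/\sigma)^{\epsilon n}$, of each corresponding unit sphere. Hence w.h.p. every $\lambda$ with light support satisfies

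$$\tfrac{\sigma}{4}\sqrt n\,\|\lambda\|_2\le\Big\|\sum_j\lambda_jX_j\Big\|_2\le2\sqrt n\,\|\lambda\|_2.\tag{8}$$

Now suppose that $\sum_j\lambda_jX_j=0$. Sort the indices by decreasing $|\lambda_j|/\omega_j$. Cut them into consecutive light blocks $B_1,B_2,\dots$, where every block but the last has $\sum\omega_j^2\ge\epsilon n/2$. This is possible because $\omega_j^2\le1+H=o(n)$. Then

$$\|\lambda_{B_{l+1}}\|_2\le\sqrt{\epsilon n}\,\min_{j\in B_l}\frac{|\lambda_j|}{\omega_j}\le\frac{2}{\sqrt{\epsilon n}}\sum_{j\in B_l}\omega_j|\lambda_j|.$$

By (8), $\|\lambda_{B_1}\|_2\le C\sum_{l\ge2}\|\lambda_{B_l}\|_2$. Summing over the blocks proves the lemma. □

**Lemma 4.** *There is a constant integer $K$ such that w.h.p., for all $y\perp\mathbf 1$,*

$$\max_j\,(Z_j-\langle y,X_j\rangle)\ \ge\ Y_{Kn}-r+c\|y\|_2\ \ge\ \tau-Cr+c\|y\|_2.$$

*Proof.* For a unit vector $u\perp\mathbf 1$, let

$$V(u)=\frac1{Kn}\sum_{j\le Kn}\min\{(-\langle u,X_j\rangle)_+,1\}.$$

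Lemma 1 gives $\mathbb EV(u)\ge c_1$, with $c_1$ independent of $K$. By symmetrization and contraction, with independent random signs $\varepsilon_j$,

$$\mathbb E\sup_u|V(u)-\mathbb EV(u)|\le\frac{4}{Kn}\,\mathbb E\Big\|\sum_{j\le Kn}\varepsilon_jX_j\Big\|_2\le\frac2{\sqrt K}.$$

For large $K$, McDiarmid's inequality shows that w.h.p. $V(u)\ge c_1/2$ for all $u$. So each $u$ has some $j\le Kn$ with $-\langle u,X_j\rangle\ge c_1/2$. This is the first inequality. The second follows from (6) and Lemma 2, provided that $C_0\ge4K^2$. □

*Proof of Theorem 1.* By Lemma 4, the minimum defining $\hat e$ is attained. Linear programming duality gives a probability vector $\lambda$ with

$$\sum_j\lambda_jX_j=0,\qquad\hat e=\sum_j\lambda_jZ_j\le r+\sum_j\lambda_jY_j.\tag{9}$$

Lemma 3 yields $\|\lambda\|_2\le C\sqrt{H/n}$. Take $k=n/H$, and apply Cauchy–Schwarz, (7) and Lemma 2:

$$\hat e\le r+Q(k/m)+C\|\lambda\|_2\sqrt k\,r\le\tau+Cr\log H.$$

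Comparing with Lemma 4, every optimal $y$ has $\|y\|_2\le Cr\log H$. Finally, $\|y\|_1\le\sqrt n\,\|y\|_2$ and $\sqrt n\,r=1/\sqrt H$. □

## B Proof of Theorem 2

We keep the notation of Appendix A. The efficiency gap prevents the labels from bunching together.

**Lemma 5.** *If $|\kappa|\ge1/L$ and $(n/m)^2\le q\le q'<1$, then $Q(q)-Q(q')\ge cr\log(q'/q)$.*

*Proof.* Let $f(S)=\Pr[Y>t\mid S]$. Taylor's theorem gives $\partial_if=\varphi(t-Z)(\partial_iZ+O(\theta/n^2))$. Applying (3) with $w=\mathbf 1/\sqrt n$, we get

$$\operatorname{Cov}(|S|,f)=p(1-p)\sum_i\mathbb E\,\partial_if=-p(1-p)(\kappa+o(1))\rho(t)+O(\theta e^{-n^a}).$$

This covariance also equals $\mathbb E[(|S|-pn)\mathbb 1_{Y>t}]$. Integrating Hoeffding's tail bound shows that its absolute value is at most $CG(t)\sqrt{n\log(e/G(t))}$.

Whenever $G(t)\ge(n/m)^2=e^{-2H}$, we conclude that $\rho(t)\le CG(t)/r$. This says that $-(\log G)'\le C/r$, and integrating from $Q(q')$ to $Q(q)$ proves the lemma. □

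*The upper bound.* For $j\ge2n$, (6) and Lemma 5 give $Y_j\le\tau-cr\log(j/(2n))$. Hence $\min\{Y_j-\tau,0\}\le r(C-c\omega_j^2)$ for every $j$. For the dual vector in (9), inequality (7) with $k=n$ and Lemma 3 give

$$\sum_j\lambda_j(Y_j-\tau)_+\le C\sqrt n\,r\|\lambda\|_2\le Cr\sum_j\lambda_j\omega_j.$$

Adding the positive and negative parts,

$$\hat e\le\tau+r\sum_j\lambda_j\big(C+C\omega_j-c\omega_j^2\big)\le\tau+Cr.\tag{10}$$

By Lemma 4, every optimal $y$ has $\|y\|_2\le C_1r$, and so $\|y\|_1\le C_1/\sqrt H$.

*The lower bound.* We show that no allocation near $x^0$ achieves (10). Let $k=\lfloor\alpha n\rfloor$ and $l=\lceil\epsilon^2n\rceil$, where the small constant $\alpha$ is chosen first and $\epsilon$ second.

Let $\mathcal Y$ be the deterministic set of vectors $y\perp\mathbf 1$ with $\|y\|_2\le C_1r$ and $\|b+y-x^0\|_1\le\epsilon\sqrt n\,r$. It suffices to show that w.h.p. $\mathcal Y$ contains no optimal vector. We may assume that it is nonempty, and fix $y^1\in\mathcal Y$.

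Put $A=\frac1k\sum_{j\le k}X_j$. For a fixed unit vector $u$, Lemma 1 gives

$$\Pr[\langle u,A\rangle>3]\le\Pr\Big[\sum_{j\le k}\langle u,X_j\rangle^2>9k\Big]\le5^ke^{-9k/2}\le e^{-2k}.$$

Apply this to the direction of $y^1$, and to a $\frac12$-net of the unit sphere on each set of $l$ coordinates. For small $\epsilon$, these nets have at most $\binom nl5^l\le e^k$ points in total. So w.h.p. $\langle y^1,A\rangle\le3C_1r$, and the $l$ largest coordinates of $A$ in absolute value have Euclidean norm at most $6$. Its remaining coordinates are then at most $6/\sqrt l$ in absolute value. For every $y\in\mathcal Y$,

$$\langle y,A\rangle\le3C_1r+6\|y-y^1\|_2+\frac{6}{\sqrt l}\|y-y^1\|_1\le(15C_1+12)r.$$

Take $C_0\ge1/\alpha$, so that Lemma 5 applies with $q=2k/m$. Averaging the first $k$ constraints and using (6), we obtain

$$\max_j\,(Z_j-\langle y,X_j\rangle)\ge Y_k-r-\langle y,A\rangle\ge\tau+cr\log\frac1{2\alpha}-Cr.$$

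The constants here do not depend on $\alpha$ or $\epsilon$. For small $\alpha$ this exceeds the bound in (10), so no $y\in\mathcal Y$ is optimal. □

## C Proof of Theorem 3

Let $b=\beta(p^\star)$, which is efficient, and let $Z(S)=v(S)-b(S)$. The function $h(p)=\mathbb E_{\mathcal D_p}Z=F(p)-pv(N)$ satisfies

$$\frac{(p-p^\star)^2}{2L}\le h(p^\star)-h(p)\le\frac{L(p-p^\star)^2}{2}.\tag{11}$$

Since $h(0)=h(1)=0$, this implies $\min\{p^\star,1-p^\star\}\ge1/(2L)$.

Generate each sample $S_j$ from a uniform rate $p_j$. Call the sample *central* if $p_j$ lies in $I=[p^\star-n^{-1/5},p^\star+n^{-1/5}]$. Condition on which samples are central. W.h.p. their number $m'$ is at least $mn^{-1/5}$, so that $\log(m'/n)=\Theta(\log m)$.

*The central constraints.* We check that Appendix A applies to the program formed by the central samples, with $a=1/25$ and with $m'$ in place of $m$.

By Proposition 1, $v$ is regular at every $p\in I$. Each $\beta_i(p)$ is nonincreasing in $p$, so

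$$\|\beta(p)-b\|_1=|F'(p)-F'(p^\star)|\le Ln^{-1/5}.$$

Together with $\|\beta(p)-b\|_\infty\le2L/n$, this gives $\|\beta(p)-b\|_2=O(n^{-3/5})$. Thus (3) holds with $\kappa=0$ under every such $\mathcal D_p$. We condition on the rates as well as the labels, and define typicality separately for each rate. Lemmas 1 and 3 and the first inequality of Lemma 4 then hold with the same proofs.

Define $G$ and $Q$ using the mixture over $I$. If $p,p'\in I$ differ by at most $1/n$, then $\mathcal D_{p'}\ge c\,\mathcal D_p$ pointwise. An event of mixture probability at most $2\sqrt{n/m'}$ therefore has probability at most $Cn\sqrt{n/m'}\le Cm^{-1/10}$ under every $\mathcal D_p$ with $p\in I$. By (5), a step of $Cr$ halves such a tail for every rate, and hence for the mixture. This proves Lemma 2, and the rest of Appendix A is unchanged.

Consequently, w.h.p. the central program has an optimum, and each optimum $b+y$ satisfies

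$$\|y\|_2\le\frac{C\log\log m}{\sqrt{n\log m}}.\tag{12}$$

*The other constraints.* By McDiarmid's inequality, w.h.p. all samples satisfy

$$|Z_j-h(p_j)|\le C\sqrt{(\log m)/n}=o(n^{-2/5}).$$

W.h.p. at least $Kn$ rates are within $n^{-1/4}$ of $p^\star$. By (11) and the first inequality of Lemma 4, the central optimal value is at least $h(p^\star)-o(n^{-2/5})$.

Take the central optimum $y$ of least norm. It is independent of the other samples, and $y(N)=0$. By (12) and Hoeffding's inequality, w.h.p. all other samples have $|y(S_j)|=o(n^{-2/5})$. By (11), their deficits under $b+y$ are at most

$$h(p^\star)-\frac{n^{-2/5}}{2L}+o(n^{-2/5}),$$

which is below the central optimal value.

The full and central programs therefore have the same value. Every optimum of the full program is thus a central optimum, and (12) gives the theorem. □

## D Proof of Proposition 1

We claim that for each fixed $W\subseteq N$, except with probability $Ce^{-cn^{1/5}}$,

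$$\sum_{i\in W}\partial_iv(S)=\beta_W+O(n^{-1/10}),\qquad\text{where }\beta_W=\sum_{i\in W}\beta_i.\tag{13}$$

This implies (2). Indeed, let $\epsilon=n^{-1/20}$. Given a unit vector $w$, set to zero its entries of absolute value above $1/(\epsilon\sqrt n)$, and round the others toward zero to multiples of $\epsilon/\sqrt n$. The resulting vector $w'$ satisfies $\|w-w'\|_1\le2\epsilon\sqrt n$. It equals $\epsilon/\sqrt n$ times a signed sum of at most $2/\epsilon^2$ indicator vectors. Applying (13) to each of them gives

$$|\langle w,\nabla v(S)-\beta\rangle|\le\frac{C}{\sqrt n}\left(\epsilon+\frac{n^{-1/10}}{\epsilon}\right)\le n^{-1/2-1/25},$$

except with probability $e^{-n^{1/25}}$.

Under condition 1, changing one player's membership changes the left side of (13) by at most $L/n$. The claim then follows from McDiarmid's inequality.

Under condition 2, we trap the left side of (13) between two difference quotients. Let $\eta=n^{-1/5}$. We may assume $|W|\ge\eta n$, since otherwise (13) is immediate.

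Draw independent uniform variables $U_i\in[0,1]$ and let $S=\{i:U_i\le p\}$. Order $W$ by increasing $U_i$, and let $T_l$ consist of $S\setminus W$ and the first $l$ members of $W$. Then $S=T_k$ for $k=|S\cap W|$. The ordering is uniform and independent of $(k,S\setminus W)$. With $J=\lfloor\eta|W|\rfloor$, define

$$D^+=\frac{v(T_{k+J})-v(T_k)}{\eta},\qquad D^-=\frac{v(T_k)-v(T_{k-J})}{\eta}.$$

Each estimate below fails with probability at most $Ce^{-cn^{1/5}}$.

*Step 1: both quotients are close to $\beta_W$.* For $|t|\le\eta$, let

$$S^t=(S\setminus W)\cup\{i\in W:U_i\le p+t\},\qquad f(t)=\mathbb Ev(S^t).$$

By Hoeffding's inequality, $k=p|W|+O(\eta^2n)$, and $T_{k\pm J}$ differs from $S^{\pm\eta}$ in $O(\eta^2n)$ players. By McDiarmid's inequality, $v(T_k)$ and $v(T_{k\pm J})$ are then within $O(\eta^2)$ of $f(0)$ and $f(\pm\eta)$, respectively.

By submodularity, $f'(t)=\sum_{i\in W}\mathbb E\,\partial_iv(S^t)$ lies between $\sum_{i\in W}\beta_i(p+\eta)$ and $\sum_{i\in W}\beta_i(p-\eta)$. This interval contains $\beta_W$, and its length is at most $F'(p-\eta)-F'(p+\eta)\le n^{-1/10}$. Hence $D^\pm=\beta_W+O(n^{-1/10})$.

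*Step 2: the quotients trap the sum.* Let

$$A_l=\sum_{i\in W\setminus T_l}\partial_iv(T_l),\qquad B_l=\sum_{i\in W\cap T_l}\partial_iv(T_l).$$

Both are at most $L$ in absolute value. For $k-J\le l\le l'\le k+J$, we have $A_{l'}\le A_l+O(\eta)$ and $B_{l'}\le B_l+O(\eta)$. This is because the shared terms can only decrease, and at most $2J$ terms enter or leave.

Condition on $(k,S\setminus W)$. If the ordering is revealed forward, $v(T_{l+1})-v(T_l)$ has conditional mean $A_l/(|W|-l)$. If it is revealed backward, $v(T_l)-v(T_{l-1})$ has conditional mean $B_l/l$. For $|l-k|\le J$,

$$\frac{J}{|W|-l}=\frac{\eta(1+O(\eta))}{1-p},\qquad\frac Jl=\frac{\eta(1+O(\eta))}{p}.$$

Apply Azuma's inequality, with deviation $\eta^2$, in both directions to the $J$ increments on each side of $k$. This gives

$$D^+-O(\eta)\le\frac{A_k}{1-p}\le D^-+O(\eta),\qquad D^+-O(\eta)\le\frac{B_k}{p}\le D^-+O(\eta).$$

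By Step 1, $A_k+B_k=\beta_W+O(n^{-1/10})$, which is (13). □
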